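\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathsf{D}}
\def\Dbar{\overline{\mathsf{D}}}
\def\T{\mathsf{T}}
\def\prox{\mathsf{prox}}
\def\Re{\operatorname{Re}}

\title{Convergence and Divergence of PnP-ADMM with Local MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The stability of plug-and-play ADMM (PnP-ADMM) with expansive convolutional neural networks (CNNs) has been explained by viewing a network trained for mean squared error (MSE) as the minimum MSE (MMSE) denoiser. But a CNN sees only $N$ pixels at a time, so perfect training produces a \emph{local} MMSE denoiser. We ask whether the explanation survives this restriction. It does not, and we determine the size of the failure. For log-concave priors, the Lipschitz constant of the local MMSE denoiser is at most $(1+\sqrt N)/2$. The order $\sqrt N$ is attained, by eigenvalues of both signs, for stationary Gaussian priors of bounded variance whose MMSE denoiser is a contraction. PnP-ADMM for deblurring then diverges at every step-size. A single prior can cause this for infinitely many receptive fields, with almost the same growth. We also give a remedy that works for every prior. A weighted average of patch denoisers of radius $R$ is a proximal operator, and its MSE exceeds that of the best denoiser of radius $r$ by $O(\sigma^2r^2/R^2)$. No patch average achieves a better order.
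\end{abstract}

\section{Introduction}

Many imaging tasks ask for an image $x\in\R^n$ given data $y=Ax+e$, where $A$ models the instrument and $e$ is noise. A standard approach minimizes $f=g+h$, the sum of a data-fidelity term and a regularizer. ADMM accesses each term through its proximal operator
\[
\prox_{\gamma h}(z)=\mathop{\mathsf{arg\,min}}_{x}\Big\{\tfrac12\|x-z\|_2^2+\gamma h(x)\Big\},\qquad \gamma>0 .
\]
PnP-ADMM~\cite{Venkat} substitutes an image denoiser $\D$ for $\prox_{\gamma h}$ and iterates
\begin{equation}\label{admm}
x^k=\prox_{\gamma g}(z^{k-1}-s^{k-1}),\qquad z^k=\D(x^k+s^{k-1}),\qquad s^k=s^{k-1}+x^k-z^k .
\end{equation}
Usually $\D$ is a CNN trained to minimize the MSE on the problem
\begin{equation}\label{noise}
z=x+\nu,\qquad x\sim p_x,\qquad \nu\sim\mathcal N(0,\sigma^2I).
\end{equation}

\medskip\noindent
One line of convergence theory for \eqref{admm} constrains the denoiser, through Lipschitz bounds~\cite{Sreehari,Ryu} or a built-in proximal structure~\cite{Hurault,Wei,Pritchard}. Another relies on the training loss. The MMSE denoiser $\D_\sigma(z)=\E[x\mid z]$ is a proximal operator for every prior~\cite{Gribonval}. Xu et al.~\cite{Xu} used this fact for PnP-ISTA. Park, Shoushtari, Gan and Kamilov~\cite{Park} used it to prove convergence of PnP-ADMM with possibly expansive MMSE denoisers, and proposed this as the reason why expansive CNNs are stable.

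\medskip\noindent
Even with unlimited data and exact optimization, a CNN does not learn $\D_\sigma$. Each output pixel depends on a window of the input, of size $35\times35$ for the standard DnCNN~\cite{Zhang}. The best such map is the posterior mean given that window. Levin and Nadler~\cite{Levin} used it to bound denoising performance, and Kamb and Ganguli~\cite{Kamb} showed that its empirical version predicts the output of convolutional diffusion models. Trained denoisers are known to lack the Jacobian structure of proximal operators~\cite{Reehorst}. To our knowledge, it has not been asked how far the \emph{optimal} local denoiser can be from a proximal operator, or whether PnP-ADMM converges with it. This paper answers both questions and shows how to restore convergence at a small cost in MSE.

\medskip\noindent
The closest mathematical work concerns Steklov's problem. Aptekarev, Denisov and Tulyakov~\cite{ADT} proved that orthonormal polynomials of degree $N$, for a weight bounded below on the circle, can be as large as $\sqrt N$. That result concerns the first column of an inverse Toeplitz matrix, that is, a causal filter. A CNN corresponds to the middle column, which is a difference of two squares (Lemma~\ref{identity}), and the squares can cancel. We borrow the form of their construction and add a central term that prevents the cancellation. Our remedy belongs to the family of overlapping-patch methods~\cite{Zoran}. That averaging linear patch denoisers gives a proximal operator was shown in~\cite{Teodoro}. What is new here is the second-order MSE bound for arbitrary priors, and its optimality.

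\section{Convergence Theory}

Pixels are indexed by the torus $(\mathbb Z/n_0\mathbb Z)^d$, so that $n=n_0^d$. The receptive field of radius $r$ at pixel $i$ is $\Omega_i=i+\{-r,\dots,r\}^d$. It contains $N=(2r+1)^d$ pixels. The \emph{local MMSE denoiser} is
\[
\D_{\sigma,r}(z)_i=\E[x_i\mid z_{\Omega_i}] .
\]
It minimizes the MSE among all maps with this receptive field, and it commutes with shifts if the prior is stationary. We use three assumptions.

\begin{assumption}\label{A1}
The prior $p_x$ is not supported on a hyperplane.
\end{assumption}
\noindent
This is the non-degeneracy condition of~\cite{Gribonval,Park}. It holds for all of our examples.

\begin{assumption}\label{A2}
The data-fidelity term is $g(x)=\frac12\|Ax-y\|_2^2$.
\end{assumption}
\noindent
Any divergence below is therefore due to the denoiser, and not to nonconvexity of $g$.

\begin{assumption}\label{A3}
The side $n_0$ is even, and $A$ is a circular convolution whose frequency response satisfies $|\widehat A(\pi,\dots,\pi)|\le\frac12|\widehat A(0)|$.
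\end{assumption}
\noindent
This says that $A$ is a blur. It is needed only in Corollary~\ref{cor}.

\medskip\noindent
Let $S\ge0$ be an even integrable function on $[-\pi,\pi]^d$. Integrals over frequencies are normalized so that $\int1=1$. The \emph{Gaussian prior with spectrum $S$} has mean zero and a circulant covariance, whose eigenvalues are the averages of $S$ over the $n$ cells centered at the discrete Fourier frequencies. Its pixel variance is $\int S$. For such a prior, $\D_{\sigma,r}$ is a single symmetric convolution, which a CNN can represent exactly. We call $S$ \emph{regular} if
\[
S\ge3\sigma^2\qquad\text{and}\qquad\int S\le4\sigma^2 .
\]
For a regular spectrum, the eigenvalues of $\D_\sigma$ lie in $[3/4,1)$. Its regularizer then satisfies $\|\gamma\nabla^2h\|=\|\D_\sigma^{-1}-I\|\le1/3$. The theorem of~\cite{Park} requires this quantity to be at most $1/2$, so it gives convergence with $\D_\sigma$ for every $\gamma$.

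\begin{theorem}\label{T1}
\begin{enumerate}
\item[(a)] For every log-concave prior, $2\D_{\sigma,r}-I$ is $\sqrt N$-Lipschitz. In particular, $\D_{\sigma,r}$ is $\frac12(1+\sqrt N)$-Lipschitz.
\item[(b)] There are $c>0$ and $r_0$, depending only on $d$, such that for each $r\ge r_0$ some regular spectrum has the following property with $\Lambda=c\sqrt N$.
\begin{quote}
$(\ast)$ For all large even $n_0$, the denoiser $\D_{\sigma,r}$ has an eigenvalue above $\Lambda$, and its eigenvalues at the frequencies $0$ and $(\pi,\dots,\pi)$ are below $-\Lambda$.
\end{quote}
\item[(c)] For every positive sequence $\epsilon_r\to0$, there is one regular spectrum for which $(\ast)$ holds with $\Lambda=\epsilon_r\sqrt N$ for infinitely many $r$.
\end{enumerate}
\end{theorem}

\noindent
All proofs are in the appendix. Proximal operators are monotone, even for nonconvex $h$, so the denoisers in (b) and (c) have no regularizer at all. Part (c) is sharp as well. For any fixed spectrum, in the limit of large images, $\|\D_{\sigma,r}\|=o(\sqrt N)$ as $r\to\infty$. In the same limit the MSE of $\D_{\sigma,r}$ tends to the MMSE. A sequence of perfectly trained networks can thus approach the MMSE while becoming arbitrarily expansive.

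\begin{corollary}\label{cor}
Suppose that $(\ast)$ holds with $\Lambda>5$, and let $n_0$ be large. Run PnP-ADMM with $\D_{\sigma,r}$ under Assumptions~\ref{A2} and~\ref{A3}. For every $\gamma>0$, every $y$, and every $(z^0,s^0)$ outside a hyperplane, $\|z^k\|_2$ grows at least as fast as a positive multiple of $((\Lambda-2)/3)^k$.
\end{corollary}

\medskip\noindent
We next show that locality itself is compatible with convergence. A \emph{patch average of radius $R$} is a denoiser
\begin{equation}\label{avg}
\Dbar(z)_i=\sum_{W\ni i}c_W\,\E[x_i\mid z_W],\qquad c_W\ge0,\qquad\sum_{W\ni i}c_W=1,
\end{equation}
where $W$ runs over all boxes of pixels with side lengths $\ell_1,\dots,\ell_d\le R+1$. Its receptive field has radius at most $R$. We use boxes of all sizes, with the weights
\begin{equation}\label{weights}
c_W=\binom{R+3}{3}^{-d}\prod_{j=1}^d(R+2-\ell_j).
\end{equation}

\begin{theorem}\label{T2}
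Let $1\le r\le R$ and $n_0\ge2R+2$. Under Assumption~\ref{A1}, the denoiser \eqref{avg}--\eqref{weights} has the following properties.
\begin{enumerate}
\item[(a)] At every pixel $i$,
\[
\E\big(\Dbar(z)_i-x_i\big)^2\le\E\big(\D_{\sigma,r}(z)_i-x_i\big)^2+240\,d^2\sigma^2\frac{r^2}{R^2}.
\]
\item[(b)] $\Dbar=\prox_{\gamma h}$ for a coercive function $h$. Let Assumption~\ref{A2} hold, and suppose that $\gamma\|A\|^2<1$ or that the prior is log-concave. Then the iterates of PnP-ADMM are bounded, $\|x^k-z^k\|_2\to0$, and $\|\nabla f(z^k)\|_2\to0$ for $f=g+h$.
\end{enumerate}
The order in (a) is optimal among patch averages.
\begin{enumerate}
\item[(c)] There is a non-degenerate Gaussian prior for which the MSE per pixel of every patch average of radius $R$ exceeds that of $\D_{\sigma,r}$ by at least $\sigma^2r^2/(144(R+1)^2)$.
\end{enumerate}
\end{theorem}

\noindent
Part (a) needs neither stationarity nor decay of correlations. The windows that do not contain $\Omega_i$ carry a total weight of order $r/R$, so Jensen's inequality gives only that order. The proof shows that the first-order loss is offset by the gain from the other windows. The two step-size ranges in (b) are the known ones for proximal operators~\cite{Themelis,Lions}.

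\section{Numerical Illustration}

The nonexpansive DnCNN used in~\cite{Park} is trained under a Lipschitz constraint. We give a closed-form example, with no experiments involved, in which this constraint does not prevent divergence. Take almost constant images, with mean zero and covariance $\frac{\sigma^2}{19}I+20\sigma^2\mathbf 1\mathbf 1^\T$. The Sherman--Morrison formula gives
\[
\D_{\sigma,r}=\frac1{20}I+\frac{19}{20}\cdot\frac{19N}{19N+1}\,\mathsf B_r ,
\]
where $\mathsf B_r$ is the mean over the receptive field. This denoiser is nonexpansive, so it is also optimal under the Lipschitz constraint.

\medskip\noindent
At the frequency $(3\pi/(2r+1),0,\dots,0)$, the response of $\mathsf B_r$ is at most $-2/(3\pi)<-0.21$. Hence, for every $r\ge1$ and all large images, $\D_{\sigma,r}$ has an eigenvalue below $-1/7$. For $A=I$ and $\gamma>1$, eq.~\eqref{eig} below shows that the iteration has an eigenvalue larger than $\frac12+\frac9{14}\cdot\frac{\gamma-1}{\gamma+1}$. PnP-ADMM therefore diverges from generic initializations for every $\gamma\ge8$, whatever the receptive field. For the same prior, it converges with $\Dbar$ for all $\gamma$ by Theorem~\ref{T2}.

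\section{Conclusion}

MSE training does not make a CNN a proximal operator, even when the training is perfect and the prior is Gaussian. The finite receptive field alone can create expansion of order $\sqrt N$ and make PnP-ADMM diverge at every step-size. Averaging patch denoisers restores the proximal structure at an MSE cost of order $r^2/R^2$. Theorem~\ref{T1} is a worst-case result with unoptimized constants, and it does not predict divergence for any particular network trained on natural images. We have not determined whether local proximal denoisers other than patch averages can improve on the order $r^2/R^2$.

\appendix
\section{Appendix}

For a set $W$ of pixels, let $p_W$ be the density of $z_W$ in \eqref{noise}, and put $\psi_W(u)=\frac12\|u\|_2^2+\sigma^2\log p_W(u)$. Differentiating under the integral gives
\begin{equation}\label{tweedie}
\nabla\psi_W(u)=\E[x_W\mid z_W=u],\qquad\nabla^2\psi_W(u)=\sigma^{-2}\operatorname{Cov}(x_W\mid z_W=u)\succeq0 .
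\end{equation}
This Hessian is positive definite under Assumption~\ref{A1}. If the prior is log-concave, so are its marginals, and the Brascamp--Lieb inequality~\cite{BL} gives $\nabla^2\psi_W\preceq I$.

Under Assumption~\ref{A2}, put $u^k=x^k+s^{k-1}$ and $H=\gamma A^\T A$. Then \eqref{admm} becomes $z^k=\D(u^k)$ and
\begin{equation}\label{drs}
u^{k+1}=u^k+x^{k+1}-z^k=\tfrac12\big[u^k+\Sigma\,(2\D(u^k)-u^k)+b\big],
\end{equation}
with $\Sigma=(I-H)(I+H)^{-1}$ and $b=2\gamma(I+H)^{-1}A^\T y$.

\subsection{Local filters on the circle}

Write $\zeta=e^{\mathrm i\omega}$ with $|\omega|\le\pi$. A \emph{weight} is an even integrable function $w$ with a positive lower bound. Let $a_r[w]$ be the unique trigonometric polynomial of degree at most $r$ such that
\begin{equation}\label{normal}
\int a_r[w]\,w=1,\qquad\int a_r[w]\,w\,\zeta^{-k}=0\quad(0<|k|\le r).
\end{equation}
It is real and even. It depends continuously on $w\in L^1$, since \eqref{normal} is a positive definite linear system. If the noisy signal has spectrum $\sigma^2w$, then \eqref{normal} are the normal equations for estimating $\nu_i$ from $z_{\Omega_i}$. The local MMSE filter therefore has the response $1-a_r[w]$.

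For a real polynomial $P$ of degree at most $2r$, put $P^*(\zeta)=\zeta^{2r}P(1/\zeta)$. Split $P=P_-+P_+$, where $P_-$ collects the powers $0,\dots,r$. We call a function \emph{stable} if it has no zeros or poles in the closed unit disk. The next lemma combines two classical facts: the parametrization of weights with prescribed moments (see~\cite{ADT}), and the Gohberg--Semencul formula~\cite{GS} for the middle column.

\begin{lemma}\label{identity}
Let $P$ be stable. Let $\varphi$ be a real rational function with $\varphi(0)=0$ and $|\varphi|<1$ on the closed disk. Then $w=(1-|\varphi|^2)/|P-\varphi P^*|^2$ is a continuous weight, and
\[
\int w=\int|P|^{-2},\qquad a_r[w]=|P_-|^2-|P_+|^2 .
\]
\end{lemma}

\begin{proof}
The function $B=\varphi P^*/P$ is analytic on the closed disk. On the circle $|B|=|\varphi|$, so $|B|<1$ on the disk. We have
\[
w=|P|^{-2}\Re\frac{1+B}{1-B}=|P|^{-2}+2\Re\frac{\zeta^{2r}\varphi}{P^2(1-B)} .
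\]
The last term has no frequencies in $[-2r,2r]$. This gives the first identity, and it allows us to replace $w$ by $|P|^{-2}$ in \eqref{normal}. The function $a=|P_-|^2-|P_+|^2=\Re[(P_--P_+)\overline P]$ has degree at most $r$, and $a|P|^{-2}=1-2\Re(P_+/P)$. Since $P_+/P$ is analytic and vanishes at $0$ to order at least $r+1$, eq.~\eqref{normal} holds.
\end{proof}

\begin{lemma}\label{spike}
Let $w_0$ be a continuous weight and let $\eta>0$. There is $c_0>0$ such that, for all large $r$, some continuous weight $w$ satisfies
\[
w\ge(1-\eta)w_0,\qquad\int w\le\eta+\int w_0,\qquad a_r[w](0)\ge c_0\sqrt r,\qquad a_r[w](\pi/r)\le-c_0\sqrt r .
\]
\end{lemma}

\begin{proof}
Here $c$ and $C$ denote positive absolute constants. Put $m=\lfloor r/7\rfloor$ and $\delta=\delta(\omega)=1/m+|\omega|$.

\medskip\noindent
\emph{Step 1: two auxiliary polynomials.} Let
\[
G(\zeta)=\beta_m\Big(\frac1m+\sum_{k=1}^mk^{-7/3}(1-\zeta^k)\Big),
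\]
where $\beta_m\in[1/3,1]$ is chosen so that $G(0)=1$. Then $\Re G>0$ on the closed disk, and $G$ converges uniformly to some $G_\infty$ as $m\to\infty$. On the circle,
\begin{equation}\label{G}
|G|\le C\delta,\qquad\Re G\ge c\,(1/m+\delta^{4/3}).
\end{equation}
The first bound follows from $|1-\zeta^k|\le k|\omega|$. The second is immediate for $|\omega|\le\pi/m$. For larger $|\omega|$, sum the inequality $1-\cos k\omega\ge2k^2\omega^2/\pi^2$ over $k\le\pi/|\omega|$.

The Fej\'er kernel $F_k=\sin^2(k\omega/2)/(k\sin^2(\omega/2))$ has degree $k-1$ and mean $1$. It satisfies $F_k\le\min\{k,\pi^2/(k\omega^2)\}$ everywhere, and $F_k\ge4k/\pi^2$ for $|\omega|\le\pi/k$. Splitting the sum below at $k=\min\{m,\pi/|\omega|\}$ gives
\[
c\,\delta^{-2/3}\le F_m+\sum_{k=1}^mk^{-4/3}F_k\le C\,\frac{1/m+\delta^{4/3}}{\delta^2}.
\]
Let $q$ be the middle expression multiplied by a small absolute constant. By \eqref{G},
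\begin{equation}\label{q}
q\le\Re(1/G),\qquad q\Re G\ge c\,\delta^{2/3},\qquad cm\le q(0)=\max q\le Cm .
\end{equation}

\medskip\noindent
\emph{Step 2: the weight.} Fix a small $t>0$, and put $\theta=t^6$ and $\kappa=t^{10}$. Let $\chi$ be even and continuous, with $1\le\chi\le3$, $\chi=3$ for $|\omega|\le\theta$, and $\chi=1$ for $|\omega|\ge2\theta$.

By the Fej\'er--Riesz theorem, a strictly positive even trigonometric polynomial equals $|Q|^2$ for a stable real polynomial $Q$ of the same degree that is positive on $[0,1]$. Choose such a $Q$ with $|Q|^2=1+\kappa q$. Using also the Weierstrass theorem, choose such a polynomial $\Phi$, independent of $r$, for which $|\Phi(G_\infty+\kappa)|^{-2}/(\chi w_0)$ is within $t/2$ of $1$. Define
\[
X=\Phi\,(G+\kappa),\qquad Y=X\,(Q+t\zeta^r),\qquad\Gamma=\frac G{G+\kappa},\qquad\Theta=\frac{Y^*}Y,
\]
\[
P=Y\Gamma+t(Y+Y^*)=Y\,(\Gamma+t+t\Theta).
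\]
The term $t\zeta^r$ is the central term mentioned in the introduction. Take $r$ so large that $2m+\deg\Phi<r$, $m\ge1/\theta$, and
\begin{equation}\label{X}
(1-t)\chi w_0\le|X|^{-2}\le(1+t)\chi w_0 .
\end{equation}

We have $|Q|\ge1$ on the disk, so $Y$ is stable. Hence $|\Theta|\le1$ on the disk. Moreover, $\Theta$ vanishes at $0$ to order $2r-\deg Y>m$. Next, $\Re\Gamma>0$ and $|\Gamma|\le1$, so $P$ is a stable real polynomial of degree at most $2r$. Let $w$ be the weight of Lemma~\ref{identity} with
\[
\varphi=\frac{\Gamma_0-\Gamma}{\Gamma_0+\Gamma},\qquad\Gamma_0=\Gamma(0)=\frac1{1+\kappa}.
\]
Finally, for $|\omega|\ge\theta$ and small $t$, \eqref{G} gives
\begin{equation}\label{off}
|\Gamma-1|\le\kappa/\Re G\le Ct^2\le t .
\end{equation}

\medskip\noindent
\emph{Step 3: the lower bound.} On the circle, $P^*=Y(\Theta\overline\Gamma+t+t\Theta)$. Therefore
\[
(\Gamma_0+\Gamma)(P-\varphi P^*)=Y\big[\Gamma(\Gamma_0+\Gamma)+\Theta\overline\Gamma(\Gamma-\Gamma_0)+2t\Gamma(1+\Theta)\big].
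\]
We also have $|\Gamma_0+\Gamma|^2(1-|\varphi|^2)=4\Gamma_0\Re\Gamma$ and $|Y|\le(1+t)|X||Q|$. By \eqref{q}, $|Q|^2\le1+\kappa\Re(1/G)=\Re\Gamma/|\Gamma|^2$. Combining these facts,
\[
w\ge\frac{4\Gamma_0}{(1+t)^2\big(|\Gamma_0+\Gamma|+|\Gamma_0-\Gamma|+4t\big)^2}\;|X|^{-2}.
\]
Since $|\Gamma_0+\Gamma|+|\Gamma_0-\Gamma|\le2\sqrt2$, the fraction is at least $1/3$ for small $t$. By \eqref{off}, it is at least $1-Ct$ for $|\omega|\ge\theta$. Eq.~\eqref{X} and the choice of $\chi$ now give $w\ge(1-Ct)w_0$ everywhere.

\medskip\noindent
\emph{Step 4: the integral.} By Lemma~\ref{identity}, it suffices to bound $\int|P|^{-2}$. For $|\omega|\ge\theta$, \eqref{off} gives $|P|\ge(1-t)(1-3t)|X|$. This region contributes at most
\[
(1+Ct)\int\chi w_0\le\int w_0+Ct\max w_0 .
\]
On the remaining arc we use the function
\[
\Pi=\Re\frac{\Gamma+t-t\Theta}{\Gamma+t+t\Theta}=\frac{|\Gamma|^2+2t\Re\Gamma}{|\Gamma+t+t\Theta|^2}>0 .
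\]
By \eqref{q},
\[
|Q|^2\Re\Gamma=(1+\kappa q)\frac{|G|^2+\kappa\Re G}{|G+\kappa|^2}\ge\frac{|G|^2+\kappa^2q\Re G}{2(|G|^2+\kappa^2)}\ge c\,\delta^{2/3}.
\]
Together with $|Y|\ge(1-t)|X||Q|$, this yields
\[
|P|^{-2}\le\frac{\Pi}{2t|Y|^2\Re\Gamma}\le\frac{C\max w_0}{t}\,\delta^{-2/3}\,\Pi .
\]
Because $\Theta$ vanishes to order greater than $m$, the function $\Pi-1$ has no frequencies in $[-m,m]$. Thus $\int F_k\Pi=1$ for $k\le m$. Taking $k=\lfloor1/s\rfloor$ shows that $\int_{|\omega|\le s}\Pi\le Cs$ for $1/m\le s\le1$. Summing over dyadic scales gives
\[
\int_{|\omega|\le\theta}\delta^{-2/3}\Pi\le C\theta^{1/3}=Ct^2 .
\]
Altogether, $\int w\le\int w_0+Ct\max w_0$. We now fix $t$, independently of $r$, so that the first two claims of the lemma hold.

\medskip\noindent
\emph{Step 5: the large values.} Put $Z=\Phi G+tX$. On the circle,
\[
P=ZQ+t\zeta^rZ+t^2\zeta^r\overline X+t\zeta^{2r}\overline{XQ}.
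\]
Both $ZQ$ and $XQ$ have degree less than $r$. Hence
\[
P_-=ZQ+t^2\zeta^r\overline X+tZ(0)\zeta^r,\qquad
\zeta^{2r}\overline{P_+}=tXQ+t\zeta^r\overline Z-tZ(0)\zeta^r .
\]
Let $|\omega|\le\pi/r$, and let the constants in $O(\cdot)$ depend on $t$ and $\Phi$. By \eqref{G} and \eqref{q},
\[
Z=tX+O(1/m),\qquad X=\kappa\Phi(1)+O(1/m),\qquad Q=O(\sqrt m).
\]
Thus $P_-$ and $\zeta^{2r}\overline{P_+}$ equal $U\pm tZ(0)\zeta^r+O(m^{-1/2})$, where $U=tXQ+t^2\zeta^r\overline X=O(\sqrt m)$. Lemma~\ref{identity} gives
\[
a_r[w]=4tZ(0)\Re(\zeta^{-r}U)+O(1)=4t^2\kappa\,Z(0)\Phi(1)\Re(\zeta^{-r}Q)+O(1).
\]
Here $Z(0)=\Phi(0)(1+t+t\kappa)$ and $\Phi(1)$ are positive and independent of $r$. By \eqref{q}, $Q(1)=\max|Q|\ge\sqrt{c\kappa m}$, which proves the claim at $\omega=0$. Bernstein's inequality gives $|Q(e^{\mathrm i\pi/r})-Q(1)|\le(\pi m/r)Q(1)\le Q(1)/2$. Since $\zeta^{-r}=-1$ at $\omega=\pi/r$, the last claim follows.
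\end{proof}

\subsection{Proofs of Theorem~\ref{T1} and Corollary~\ref{cor}}

\emph{Part (a).} Let $J$ be the Jacobian of $\D_{\sigma,r}$ at any point. By \eqref{tweedie}, the $i$th entry of $(2J-I)v$ is one entry of $(2\nabla^2\psi_{\Omega_i}-I)v_{\Omega_i}$. The latter matrix has norm at most $1$. Hence
\[
\|(2J-I)v\|_2^2\le\sum_i\|v_{\Omega_i}\|_2^2=N\|v\|_2^2 .
\]

\medskip\noindent
\emph{Part (b).} Put $r'=\lfloor r/2\rfloor$. Apply Lemma~\ref{spike} with radius $r'$ and $w_0\equiv4.5^{1/d}$, taking $\eta$ so small that
\begin{equation}\label{range}
w\ge4^{1/d},\qquad\int w\le5^{1/d}.
\end{equation}
Then the spectrum
\begin{equation}\label{S}
S(\omega)=\sigma^2\Big(\prod_{j=1}^dw(2\omega_j)-1\Big)
\end{equation}
is regular. The $d$-dimensional normal equations of radius $r$ are solved by $a(\omega)=\prod_ja_{r'}[w](2\omega_j)$. Indeed, they factor over the coordinates, the equations for even frequencies are \eqref{normal}, and those for odd frequencies hold trivially. We have $a\ge(c_0\sqrt{r'})^d$ at $0$ and at $(\pi,\dots,\pi)$, and $a\le-(c_0\sqrt{r'})^d$ at $(\pi/(2r'),0,\dots,0)$.

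As $n_0\to\infty$, the covariance at each fixed lag converges to the corresponding Fourier coefficient of $S$. The response of $\D_{\sigma,r}$ therefore converges uniformly to $1-a$. The eigenvalues of $\D_{\sigma,r}$ are the values of this response at the discrete Fourier frequencies. These frequencies become dense, and for even $n_0$ they include $0$ and $(\pi,\dots,\pi)$. This proves $(\ast)$.

\medskip\noindent
\emph{Part (c).} Start from the same $w_0$. Obtain $w_k$ from $w_{k-1}$ by Lemma~\ref{spike}, with a tolerance $\eta_k$, the resulting constant $c_k$, and a radius $r_k$. The first two claims of the lemma imply
\[
\int|w_k-w_{k-1}|\le\eta_k\Big(1+2\int w_{k-1}\Big).
\]
Given $\eta_k$, choose $r_k>r_{k-1}$ so large that
\[
(c_k\sqrt{r_k}/2)^d>2+\epsilon_{2r_k}(4r_k+1)^{d/2}.
\]
This is possible because $\epsilon_r\to0$. By continuity, there is $\rho_k>0$ such that every weight within $L^1$-distance $\rho_k$ of $w_k$ satisfies the last two claims of the lemma at radius $r_k$, with constant $c_k/2$.

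Choose the tolerances successively so small that all $w_k$ satisfy \eqref{range} strictly and $\int|w_{k+1}-w_k|\le2^{-k}\min_{j\le k}\rho_j$. Then $w_k$ converges in $L^1$ to a weight $w$ that satisfies \eqref{range} and lies within $\rho_k$ of each $w_k$. The argument of part (b) applies to the spectrum \eqref{S} at every radius $r=2r_k$. \qed

\medskip\noindent
\emph{Sharpness of (c).} Fix any spectrum and put $w=1+S/\sigma^2\ge1$. The solution $a_r$ of the $d$-dimensional normal equations is the orthogonal projection of $1/w$, in $L^2(w)$, onto the trigonometric polynomials of degree at most $r$ in each variable. So $a_r\to1/w$ in $L^2(w)$, which says that the MSE tends to the MMSE. The convergence also holds in $L^2$. For $r\ge s$, we have $\|a_r\|_\infty\le\|a_s\|_\infty+\sqrt N\|a_r-a_s\|_{L^2}$. Letting $r\to\infty$ and then $s\to\infty$ gives $\|a_r\|_\infty=o(\sqrt N)$.

\medskip\noindent
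\emph{Proof of Corollary~\ref{cor}.} The Fourier transform splits \eqref{drs} into scalar affine recursions with multipliers
\begin{equation}\label{eig}
\frac12+\frac{1-\tau}{1+\tau}\Big(\widehat\D(\omega)-\frac12\Big),\qquad\tau=\gamma|\widehat A(\omega)|^2 .
\end{equation}
By Assumption~\ref{A3}, either $\tau\ge2$ at $\omega=0$, or $\tau\le1/2$ at $\omega=(\pi,\dots,\pi)$. At that frequency, $|1-\tau|/(1+\tau)\ge1/3$, so the multiplier has modulus at least $(\Lambda-2)/3>1$. The corresponding real Fourier coefficient of $u^k$ grows geometrically unless it starts at the fixed point of its recursion. Since $u^1$ is a surjective affine function of $(z^0,s^0)$, this exception is a hyperplane. The same coefficient of $z^k$ is obtained by multiplying by $\widehat\D(\omega)\neq0$. \qed

\subsection{Proof of Theorem~\ref{T2}}

\emph{Part (a).} Fix $i$, and draw a box $W\ni i$ with probability $c_W$. Write $\mathbf E$ for the mean over this box. Then $W=i+\prod_j\{-L_j^-,\dots,L_j^+\}$, where the pairs $(L_j^-,L_j^+)$ are independent and
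\[
\Pr(L^-=k,\,L^+=l)=(R+1-k-l)\Big/\binom{R+3}3,\qquad k,l\ge0,\quad k+l\le R .
\]
Summing over $k$ gives $\Pr(L^+=l)=\binom{R+2-l}2/\binom{R+3}3$. These numbers add up to one, as \eqref{avg} requires. Also, $\Pr(L^-<r\mid L^+=l)\le2r/(R+2-l)$. Consequently,
\begin{equation}\label{second}
\mathbf E\big[\Pr(L^-<r\mid L^+)^2\big]\le2r^2(R+1)\Big/\binom{R+3}3\le12r^2/R^2 .
\end{equation}

Let $\mathcal B$ be the event that $W\not\supseteq\Omega_i$. It is the union of the $2d$ events $\{L_j^\pm<r\}$. Let $\phi(W)\ge0$ be nondecreasing under inclusion, and condition on all extents of $W$ except one, say $L$. Then $1_{\{L<r\}}$ is nonincreasing in $L$ and $\phi$ is nondecreasing in $L$. By Chebyshev's association inequality, the conditional mean of their product is at most the product of their conditional means. Applying Cauchy--Schwarz and \eqref{second}, and summing over the $2d$ events, we get
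\begin{equation}\label{assoc}
\mathbf E[1_{\mathcal B}\,\phi]\le\varepsilon\,(\mathbf E\phi^2)^{1/2},\qquad\varepsilon=2d\sqrt{12}\;r/R .
\end{equation}
In particular, $\Pr(\mathcal B)\le\varepsilon$.

We now work in the Hilbert space of square-integrable functions of $(x,z)$. Let $\mathsf P_W$ be the conditional expectation given $z_W$, which is an orthogonal projection, and let $\overline{\mathsf P}=\mathbf E\,\mathsf P_W$. Split the noise at pixel $i$ orthogonally as $\nu_i=v+\xi$, with $v=\mathsf P_{\Omega_i}\nu_i$. Since $\E[x_i\mid z_W]=z_i-\mathsf P_W\nu_i$ for $W\ni i$, the error of $\D_{\sigma,r}$ is $\xi$. The error of $\Dbar$ is
\[
\nu_i-\overline{\mathsf P}\nu_i=\xi+v'-\overline{\mathsf P}\xi,\qquad v'=\mathbf E\big[1_{\mathcal B}\,(v-\mathsf P_Wv)\big],
\]
because $\mathsf P_Wv=v$ outside $\mathcal B$.

The function $\phi(W)=\|\mathsf P_W\xi\|$ is nondecreasing. Put $\alpha^2=\mathbf E\phi^2=\langle\xi,\overline{\mathsf P}\xi\rangle$. Then $\|\overline{\mathsf P}\xi\|\le\alpha$. Since $\|v\|\le\sigma$, we also have $\|v'\|\le\varepsilon\sigma$. Using $\xi\perp v$ and \eqref{assoc},
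\[
\langle\xi,v'\rangle=-\mathbf E\big[1_{\mathcal B}\langle\mathsf P_W\xi,v\rangle\big]\le\varepsilon\sigma\alpha .
\]
The excess MSE is therefore at most
\[
2\varepsilon\sigma\alpha-2\alpha^2+(\varepsilon\sigma+\alpha)^2=5\varepsilon^2\sigma^2-(\alpha-2\varepsilon\sigma)^2\le240\,d^2\sigma^2r^2/R^2 .
\]

\medskip\noindent
\emph{Part (b).} By \eqref{tweedie}, $\Dbar=\nabla\Psi$, where
\[
\Psi(u)=\sum_Wc_W\psi_W(u_W)=\tfrac12\|u\|_2^2-\mathcal E(u),\qquad\mathcal E(u)=-\sigma^2\sum_Wc_W\log p_W(u_W),
\]
and $\nabla^2\Psi\succ0$. Each $p_W$ is bounded and vanishes at infinity, so $\mathcal E$ is coercive. Define
\[
\gamma h(x)=\sup_u\{x^\T u-\Psi(u)\}-\tfrac12\|x\|_2^2 .
\]
The Fenchel--Young inequality gives $\Dbar=\prox_{\gamma h}$, and taking $u=x$ gives $\gamma h\ge\mathcal E$. On the open image of $\Dbar$, the function $h$ is smooth, and $\gamma\nabla h(z^k)=u^k-z^k$.

If the prior is log-concave, then $\nabla^2\Psi\preceq I$ because $\sum_{W\ni i}c_W=1$. So $h$ is convex, and $f$ has a minimizer. The Douglas--Rachford iteration \eqref{drs} then converges for every $\gamma$~\cite{Lions}.

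If instead $\gamma\|A\|^2<1$, then $0\prec\Sigma\preceq I$. We use a version of the envelope of~\cite{Themelis},
\[
V(u)=\tfrac12u^\T(\Sigma^{-1}-I)u-u^\T\Sigma^{-1}b+2\mathcal E(u).
\]
The vector $\Sigma^{-1}b$ lies in the range of $A^\T$, which is the range of $\Sigma^{-1}-I\succeq0$. The quadratic part of $V$ is therefore bounded below, and $V$ is coercive. By \eqref{drs}, $\nabla V(u^k)=-2\Sigma^{-1}(u^{k+1}-u^k)$. Also, $\nabla^2V\preceq\Sigma^{-1}+I\preceq2\Sigma^{-1}$. Hence
\[
V(u^{k+1})\le V(u^k)-\|u^{k+1}-u^k\|_2^2 .
\]

In both cases, $u^k$ is bounded and $x^{k+1}-z^k=u^{k+1}-u^k\to0$. Since $\Dbar$ is Lipschitz on bounded sets, all iterates are bounded and $x^k-z^k\to0$. The optimality condition of the $x$-update gives $\gamma\nabla g(x^{k+1})+\gamma\nabla h(z^k)=z^k-x^{k+1}$. As $\nabla g$ is Lipschitz, $\nabla f(z^k)\to0$.

\medskip\noindent
\emph{Part (c).} Represent the pixels by $\{0,\dots,n_0-1\}^d$, and write $i'=i+(r,0,\dots,0)$. Link $i$ to $i'$ whenever this step does not wrap around. The links form disjoint chains. Let $z$ be centered Gaussian and independent across chains, with covariance $4\sigma^22^{-k}$ between pixels that are $k$ links apart. Its covariance matrix satisfies $K\succeq\frac43\sigma^2I$, so $z$ arises in \eqref{noise} from a non-degenerate Gaussian prior.

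Each chain is Markov, so $\D_\sigma=I-\sigma^2K^{-1}$ has radius $r$ and equals $\D_{\sigma,r}$. Its entry at a linked pair is $1/6$. Any marginal of a Gaussian Markov chain is again Markov, and the precision entry of two consecutive sites depends only on their joint law. The MMSE denoiser of a box therefore also has the entry $1/6$ at every linked pair that the box contains. At a linked pair $(i,i')$, the matrix $\D_\sigma-\Dbar$ thus has the entry $\mu_i/6$, where $\mu_i=\sum_{W\ni i,\,W\not\ni i'}c_W$.

In each box, at least a fraction $r/(R+1)$ of the pixels $i$ have $i'\notin W$. Since $\sum_Wc_W|W|=n$, we get $\sum_i\mu_i\ge nr/(R+1)$. The step wraps around for $nr/n_0\le nr/(2R+2)$ pixels, and $\mu_i\le1$. The linked pairs therefore contribute at least $nr/(2R+2)$ to this sum. By orthogonality and Cauchy--Schwarz, the excess MSE per pixel is
\[
\frac1n\E\|(\D_\sigma-\Dbar)z\|_2^2\ge\frac{\sigma^2}n\|\D_\sigma-\Dbar\|_F^2\ge\frac{\sigma^2}{36}\Big(\frac r{2R+2}\Big)^2 .
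\]
This completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{Venkat} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' \emph{Proc. IEEE GlobalSIP}, 2013.
\bibitem{Sreehari} S.~Sreehari et al., ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' \emph{IEEE Trans. Comput. Imaging}, 2016.
\bibitem{Ryu} E.~K. Ryu et al., ``Plug-and-play methods provably converge with properly trained denoisers,'' \emph{Proc. ICML}, 2019.
\bibitem{Hurault} S.~Hurault, A.~Leclaire, and N.~Papadakis, ``Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization,'' \emph{Proc. ICML}, 2022.
\bibitem{Wei} D.~Wei et al., ``Learning cocoercive conservative denoisers via Helmholtz decomposition for Poisson imaging inverse problems,'' arXiv:2505.08909, 2025.
\bibitem{Pritchard} H.~Pritchard and R.~Parhi, ``Plug-and-play methods provably converge even with improperly trained denoisers: Convergence by architectural design,'' arXiv:2609.33087, 2026.
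\bibitem{Gribonval} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?,'' \emph{IEEE Trans. Signal Process.}, 2011.
\bibitem{Xu} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' \emph{IEEE Signal Process. Lett.}, 2020.
\bibitem{Park} C.~Park, S.~Shoushtari, W.~Gan, and U.~S. Kamilov, ``Convergence of nonconvex PnP-ADMM with MMSE denoisers,'' arXiv:2311.18810, 2023.
\bibitem{Zhang} K.~Zhang, W.~Zuo, Y.~Chen, D.~Meng, and L.~Zhang, ``Beyond a Gaussian denoiser: Residual learning of deep CNN for image denoising,'' \emph{IEEE Trans. Image Process.}, 2017.
\bibitem{Levin} A.~Levin and B.~Nadler, ``Natural image denoising: Optimality and inherent bounds,'' \emph{Proc. CVPR}, 2011.
\bibitem{Kamb} M.~Kamb and S.~Ganguli, ``An analytic theory of creativity in convolutional diffusion models,'' \emph{Proc. ICML}, 2025.
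\bibitem{Reehorst} E.~T. Reehorst and P.~Schniter, ``Regularization by denoising: Clarifications and new interpretations,'' \emph{IEEE Trans. Comput. Imaging}, 2019.
\bibitem{ADT} A.~Aptekarev, S.~Denisov, and D.~Tulyakov, ``On a problem by Steklov,'' \emph{J. Amer. Math. Soc.}, 2016.
\bibitem{Zoran} D.~Zoran and Y.~Weiss, ``From learning models of natural image patches to whole image restoration,'' \emph{Proc. ICCV}, 2011.
\bibitem{Teodoro} A.~M. Teodoro, J.~M. Bioucas-Dias, and M.~A.~T. Figueiredo, ``A convergent image fusion algorithm using scene-adapted Gaussian-mixture-based denoising,'' \emph{IEEE Trans. Image Process.}, 2019.
\bibitem{Themelis} A.~Themelis and P.~Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, 2020.
\bibitem{Lions} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, 1979.
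\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,'' \emph{J. Funct. Anal.}, 1976.
\bibitem{GS} I.~Gohberg and A.~Semencul, ``On the inversion of finite Toeplitz matrices and their continuous analogs,'' \emph{Mat. Issled.}, 1972.
\end{thebibliography}
\end{document}
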